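# Sharp Step Sizes for the Product of Two Relaxed Cutters with a Linearly Regular First Factor

Claude

*Autonomous unpublished manuscript*

**Abstract.** We consider the iteration $x^{k+1}=x^k+\alpha_k(UT(x^k)-x^k)$, where $T$ and $U$ are $\lambda$- and $\mu$-relaxations of cutters with a common fixed point. For regular operators, it is known to converge when $\lambda\mu<4$ and the steps stay below an explicit bound. We determine how far this range can be enlarged when the cutter behind $T$ is linearly regular with modulus $\delta$.

If $\max\{\lambda,\mu\}\ge2$, then $\lambda\mu<4$ is replaced by $\lambda(\mu^2-\delta^2(2-\mu)^2)<4\mu$, and we find the exact step-size bound in closed form. Planar examples show that neither can be improved, even if $U$ is a relaxed metric projection. If $\lambda,\mu<2$, the known bound is optimal even if $T$ is a relaxed metric projection, but it can be improved if $U$ is one. For a regular cutter followed by a metric projection, the exact bound in Hilbert space is $\sqrt3$. For the opposite order it is $3/2$.

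## 1 Introduction

Let $\mathcal H$ be a real Hilbert space, and let $C,D\colon\mathcal H\to\mathcal H$ be cutters with a common fixed point. For $\lambda,\mu>0$, put $T:=I+\lambda(C-I)$ and $U:=I+\mu(D-I)$. A common fixed point may be sought by the method

$$x^0\in\mathcal H,\qquad x^{k+1}:=x^k+\alpha_k\big(UT(x^k)-x^k\big),\qquad k=0,1,2,\dots \tag{1.1}$$

Cegielski, Reich and Zalas [7, Theorem 4.1] proved that (1.1) converges weakly, in norm or linearly under the corresponding regularity assumptions, provided that

$$\lambda\mu<4\quad\text{and}\quad 0<\inf_k\alpha_k\le\sup_k\alpha_k<\frac2\nu,\qquad\text{where }\nu:=\frac{4(\lambda+\mu-\lambda\mu)}{4-\lambda\mu}. \tag{1.2}$$

This extends [6], where $\lambda,\mu<2$. The constant $\nu$ comes from composition rules for averaged operators [10], conically averaged operators [1] and relaxed cutters [5]. These rules are optimal [8], [5, Theorem 3.8], so the iterates need not be Fejér monotone outside (1.2). They may nevertheless converge.

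In [7], the moduli of linear regularity affect the rate but not the range (1.2). This suggests the following question:

> *(Q) What is the exact range of $\lambda$, $\mu$ and $\alpha_k$ for which (1.1) converges, if the moduli of linear regularity are known?*

The closest results concern resolvents on the curve $\lambda\mu=\lambda+\mu$, where (1.1) becomes an extended Douglas–Rachford method. Nilsson, Åkerman and Giselsson [9] showed that the exact step-size bound there is $2/\max\{\lambda,\mu\}$ when the first resolvent is a proximal operator. Santamaria [11] obtained the same bound when the second one is. Briceño-Arias, Roldán and Taylor [3] treat cocoercive operators. All these results use nonexpansive operators, and none of them involves a modulus of linear regularity.

Our main result, Theorem 3.3, answers (Q) whenever $\max\{\lambda,\mu\}\ge2$. Let $C$ be $\delta$-linearly regular, where $\delta\in(0,1]$, and put

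$$s:=\lambda+\mu-\lambda\mu,\qquad L:=\sqrt{1+\lambda(\lambda-2)\delta^2},\qquad E:=2-\mu-\frac{\mu(\lambda-2)}{1+L}.$$

Then (1.2) can be replaced by

$$\lambda\big(\mu^2-\delta^2(2-\mu)^2\big)<4\mu \tag{1.3}$$

together with $0<\inf_k\alpha_k\le\sup_k\alpha_k<\alpha^*$, where

$$\alpha^*:=\begin{cases}\min\{2/\mu,\ E/s\},&\text{if (1.3) holds},\\ 0,&\text{otherwise.}\end{cases} \tag{1.4}$$

Conversely, every positive constant step $\alpha\ge\alpha^*$ fails on some problem in the plane. In that problem $D$ is a metric projection and the two fixed point sets form a $1$-linearly regular pair. Thus, of the three regularity constants in [7], only the modulus of the first factor affects the range. As $\delta$ goes from $0$ to $1$, condition (1.3) moves from $\lambda\mu<4$ to $\lambda\mu<\lambda+\mu$.

For $\lambda,\mu<2$, the factors exchange their roles. The bound $2/\nu$ is then optimal even when $C$ is a metric projection (Proposition 4.1). Theorem 4.2 gives the exact, improved bound when $D$ is a metric projection. We do not determine the range for $\lambda,\mu<2$ when both moduli are prescribed.

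Section 2 contains the definitions and two auxiliary lemmas. Section 3 proves the main result, and Section 4 treats relaxations below two.

## 2 Preliminaries

### 2.1 Cutters and Regularity

An operator $C$ with $\operatorname{Fix}C\ne\emptyset$ is a *cutter* if

$$\langle x-C(x),x-z\rangle\ge\|x-C(x)\|^2\quad\text{for all }x\in\mathcal H,\ z\in\operatorname{Fix}C. \tag{2.1}$$

In this case $\operatorname{Fix}C$ is closed and convex, and $2C-I$ is quasi-nonexpansive. Metric projections and subgradient projections are cutters; see [4]. Throughout, we write

$$A:=\operatorname{Fix}C,\qquad B:=\operatorname{Fix}D,\qquad F:=A\cap B\ne\emptyset,\qquad x^+:=x+\alpha(UT(x)-x).$$

Put $p:=x-C(x)$. For every $\tau\in\mathbb R$, we have

$$\tau\,\big[d^2(x-\tau p,A)-d^2(x,A)-\tau(\tau-2)\|p\|^2\big]\le0. \tag{2.2}$$

To see this, expand $\|x-\tau p-z\|^2$ and apply (2.1), with $z=P_A(x)$ if $\tau\ge0$ and with $z=P_A(x-\tau p)$ if $\tau<0$.

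We use the regularity notions of [6, 7]. An operator $S$ is:

- *weakly regular* if $x^k\rightharpoonup y$ and $S(x^k)-x^k\to0$ imply $y\in\operatorname{Fix}S$;
- *boundedly regular* if $S(x^k)-x^k\to0$ implies $d(x^k,\operatorname{Fix}S)\to0$ for bounded sequences;
- *$\delta$-linearly regular* if $\|S(x)-x\|\ge\delta\,d(x,\operatorname{Fix}S)$ for all $x$.

The pair $\{A,B\}$ is *boundedly regular* if $\max\{d(x^k,A),d(x^k,B)\}\to0$ implies $d(x^k,F)\to0$ for bounded sequences. It is *$\kappa$-linearly regular* if $d(x,F)\le\kappa\max\{d(x,A),d(x,B)\}$ for all $x$. *Bounded linear regularity* means that the relevant inequality holds on each bounded set, with a constant depending on the set.

A cutter is $1$-linearly regular exactly when it is a metric projection. Our $\delta$ is the modulus of $C$, so the modulus of $T$ is $\lambda\delta$.

### 2.2 Admissible Step-Size Bounds

**Definition 2.1.** A number $\bar\alpha$ is *admissible* for $T$ and $U$ if the following statements hold for every sequence (1.1) with $0<\inf_k\alpha_k\le\sup_k\alpha_k<\bar\alpha$.

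1. If $T$ and $U$ are weakly regular, then $x^k$ converges weakly to a point of $F$.
2. If $T$, $U$ and $\{A,B\}$ are boundedly regular, then $x^k$ converges in norm to a point of $F$.
3. If $T$, $U$ and $\{A,B\}$ are boundedly linearly regular, then this convergence is $R$-linear.

Thus $2/\nu$ is admissible whenever $\lambda\mu<4$, by [6, 7]. The next lemma replaces Fejér monotonicity.

**Lemma 2.2.** *Let $M\in\{A,B\}$ and $\gamma>0$, and put $V_z(x):=\|x-z\|^2+(\gamma-1)d^2(x,M)$. Suppose that, for some $\alpha,c>0$ and for all $x\in\mathcal H$ and $z\in F$,*

$$V_z(x^+)\le V_z(x)-c\min\{\|T(x)-x\|^2,\|UT(x)-T(x)\|^2\}.$$

*Then $\alpha$ is admissible.*

**Proof.** Put $\gamma_-:=\min\{1,\gamma\}$ and $\gamma_+:=\max\{1,\gamma\}$. Then $\gamma_-\|x-z\|^2\le V_z(x)\le\gamma_+\|x-z\|^2$.

The function $V_z-\gamma_-\|\cdot-z\|^2$ is convex. This is clear for $\gamma\ge1$. For $\gamma<1$, it equals $(1-\gamma)\sup_{w\in M}(\|\cdot-z\|^2-\|\cdot-w\|^2)$, a supremum of affine functions. Since $x^{k+1}$ lies between $x^k$ and $(x^k)^+$, it follows that

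$$V_z(x^{k+1})\le\Big(1-\frac{\alpha_k}\alpha\Big)V_z(x^k)+\frac{\alpha_k}\alpha V_z\big((x^k)^+\big)-\gamma_-\alpha_k(\alpha-\alpha_k)\|UT(x^k)-x^k\|^2.$$

Let $r_k$ be the larger of $\|T(x^k)-x^k\|$ and $\|UT(x^k)-T(x^k)\|$. It exceeds the smaller one by at most $\|UT(x^k)-x^k\|$. Hence there is $c'>0$ such that

$$V_z(x^{k+1})\le V_z(x^k)-c'r_k^2\qquad\text{for all }z\in F\text{ and }k\ge0. \tag{2.3}$$

In particular, $x^k$ is bounded and $r_k\to0$. Taking $z=P_F(x^k)$, we also get

$$\|x^j-x^k\|\le\big(1+\sqrt{\gamma_+/\gamma_-}\big)\,d(x^k,F)\qquad\text{for }j\ge k. \tag{2.4}$$

(1) By weak regularity, every weak cluster point lies in $F$. If $z,z'$ are two such points, then $V_z(x^k)-V_{z'}(x^k)$ converges. Hence $\langle x^k,z-z'\rangle$ converges, which gives $z=z'$.

(2) We have $d(x^k,A)\to0$ and $d(x^k,B)\le r_k+d(T(x^k),B)\to0$. Thus $d(x^k,F)\to0$, and (2.4) gives norm convergence.

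(3) Now $d(x^k,F)\le c''r_k$ for some $c''>0$. The function $W:=\min_{z\in F}V_z$ lies between $\gamma_-d^2(\cdot,F)$ and $\gamma_+d^2(\cdot,F)$. By (2.3), $W(x^k)$ decreases geometrically, and (2.4) completes the proof. ∎

### 2.3 The Threshold

Put $\omega:=\delta^2+i\delta\sqrt{1-\delta^2}$. Then $\operatorname{Re}\omega=|\omega|^2=\delta^2$, and so $|1-\tau\omega|^2=1+\tau(\tau-2)\delta^2$ for real $\tau$. In particular, $L=|1-\lambda\omega|$. For $\alpha\ge0$, define

$$m:=\frac{\alpha\mu}2,\qquad g(\alpha):=|1-m-(\alpha-m)\lambda\omega|+mL.$$

Expanding the squares and using $L-1=\lambda(\lambda-2)\delta^2/(1+L)$, we obtain

$$(1-mL)^2-(g(\alpha)-mL)^2=\alpha\lambda\delta^2(E-\alpha s). \tag{2.5}$$

**Lemma 2.3.** *Condition (1.3) is equivalent to $E>0$, and it implies $s>0$. For $\alpha>0$, we have $\alpha<\alpha^*$ if and only if $m<1$ and $g(\alpha)<1$.*

**Proof.** Put $R:=\mu+(2-\mu)\lambda\delta^2$. Then

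$$R-\mu L=\lambda\delta^2E,\qquad R^2-\mu^2L^2=\lambda\delta^2\big[4\mu-\lambda\big(\mu^2-\delta^2(2-\mu)^2\big)\big].$$

Hence $E>0$ implies (1.3). Conversely, (1.3) gives $\lambda(\mu-1)<\mu$. This yields $s>0$ and $R>0$, and therefore $E>0$.

The function $g$ is convex, with $g(0)=1$ and $g'(0)=-\lambda\delta^2E/2$. Also, $g(\alpha)\ge|1-\alpha\lambda\omega|\to\infty$ as $\alpha\to\infty$. If $E\le0$, then $g\ge1$ on $(0,\infty)$. If $E>0$, then $g<1$ exactly on an interval $(0,\alpha_0)$ with $g(\alpha_0)=1$, and (2.5) gives $\alpha_0=E/s$. ∎

Finally, suppose that $m<1$, and put

$$\tau:=\frac{(\alpha-m)\lambda}{1-m},\qquad N:=|1-\tau\omega|.$$

Then $\tau$ has the sign of $2-\mu$, and $g(\alpha)=(1-m)N+mL$. With $p=x-C(x)$ and $y=T(x)$, one step of the method takes the form

$$x^+=(1-m)u+mv,\qquad\text{where } u:=x-\tau p\ \text{ and }\ v:=2D(y)-y. \tag{2.6}$$

## 3 Main Result

We start with the estimate that gives convergence. Adding a function-value term to the squared distance is a classical device (the Lur'e–Postnikov functions of control theory), and it is used for resolvents in [9, 11]. Here we must find a weight that works for every $\delta$-linearly regular cutter.

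**Lemma 3.1.** *Let $\max\{\lambda,\mu\}\ge2$. Let $C$ be $\delta$-linearly regular with $\delta\in(0,1)$, and let $0<\alpha<\alpha^*$. Put $V_z(x):=\|x-z\|^2+(L-1)d^2(x,A)$. Then, for all $x\in\mathcal H$ and $z\in F$,*

$$V_z(x^+)\le V_z(x)-\frac{\alpha\lambda L(E-\alpha s)}{1-mL}\,\|x-C(x)\|^2,$$

*and the fraction is positive.*

**Proof.** We have $L>0$ because $\delta<1$. Lemma 2.3 gives $m<1$ and $mL<1$, and $\alpha<\alpha^*$ gives $E>\alpha s$. Hence the fraction is positive.

In the notation of (2.6),

$$\|x^+-z\|^2=(1-m)\|u-z\|^2+m\|v-z\|^2-\frac{1-m}m\|x^+-u\|^2.$$

Here $\|v-z\|\le\|y-z\|$ and $\|x^+-u\|\ge|d(x^+,A)-d(u,A)|$. Since $mL<1$, for every real $t_0$ we have

$$\max_{t\in\mathbb R}\Big\{(L-1)t^2-\frac{1-m}m(t-t_0)^2\Big\}=\theta t_0^2,\qquad\text{where }\theta:=\frac{(L-1)(1-m)}{1-mL}.$$

Therefore

$$V_z(x^+)\le(1-m)\|u-z\|^2+m\|y-z\|^2+\theta\,d^2(u,A). \tag{3.1}$$

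As $(1-m)\tau+m\lambda=\alpha\lambda>0$, inequality (2.1) gives

$$(1-m)\|u-z\|^2+m\|y-z\|^2\le\|x-z\|^2+\big[(1-m)\tau(\tau-2)+m\lambda(\lambda-2)\big]\|p\|^2. \tag{3.2}$$

We now use the assumption $\max\{\lambda,\mu\}\ge2$. Since $E>0$, the numbers $\lambda$ and $\mu$ cannot both exceed two, so $(\lambda-2)(2-\mu)\ge0$. The number $\theta$ has the sign of $\lambda-2$, and hence $\theta\tau\ge0$. By (2.2),

$$\theta\,d^2(u,A)\le\theta\,d^2(x,A)+\theta\tau(\tau-2)\|p\|^2. \tag{3.3}$$

Moreover, $\theta-L+1=m(L-1)^2/(1-mL)\ge0$ and $d(x,A)\le\|p\|/\delta$. Combining these facts with (3.1)–(3.3), we get $V_z(x^+)-V_z(x)\le\Theta\|p\|^2/\delta^2$, where

$$\begin{aligned}\Theta&:=(1-m+\theta)(N^2-1)+m(L^2-1)+\theta-L+1\\&=(1-m+\theta)N^2-L(1-mL)\\&=\frac L{1-mL}\big[(1-m)^2N^2-(1-mL)^2\big].\end{aligned}$$

Since $(1-m)N=g(\alpha)-mL$, the assertion follows from (2.5). ∎

For the counterexamples, we identify $\mathbb R^2$ with $\mathbb C$, as in the tightness argument of [8]. We will use the identity

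$$\langle w,\bar w'\rangle=\langle w,w'\rangle-2\operatorname{Im}w\operatorname{Im}w'. \tag{3.4}$$

Assume that $m<1$, and write $1-\tau\omega=Ne^{-2i\psi}$. We take $\psi\in[0,\pi/2]$ if $\tau\ge0$, so that $\psi=0$ if $\tau=0$. Put

$$\xi:=e^{i\psi},\qquad y:=\xi(1-\lambda\omega),\qquad v:=L\bar\xi,\qquad b:=\frac{y+v}2. \tag{3.5}$$

Then $\xi(1-\tau\omega)=N\bar\xi$. Since $|y|=|v|$, we also have $\langle y-b,b\rangle=0$.

**Lemma 3.2.** *Let $m<1$ and $g(\alpha)\ge1$. Suppose that $C(t\xi)=t\xi(1-\omega)$ and $D(ty)=tb$ for all $t>0$. If $\xi$ is not real, suppose also that $C(t\bar\xi)=t\bar\xi(1-\bar\omega)$ and $D(t\bar y)=t\bar b$. Then method (1.1) with $\alpha_k=\alpha$ and $x^0=\xi$ satisfies $\|x^k\|=g(\alpha)^k$.*

**Proof.** By (2.6), $(t\xi)^+=(1-m)tN\bar\xi+mtL\bar\xi=t\,g(\alpha)\bar\xi$. In the same way, $(t\bar\xi)^+=t\,g(\alpha)\xi$. ∎

**Theorem 3.3 (Exact Range).** *Let $\lambda,\mu>0$ with $\max\{\lambda,\mu\}\ge2$, let $\delta\in(0,1]$, and let $\alpha^*$ be given by (1.4).*

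*(i) If $C$ is a $\delta$-linearly regular cutter, $D$ is any cutter and $F\ne\emptyset$, then $\alpha^*$ is admissible.*

*(ii) Let $\alpha>0$ satisfy $\alpha\ge\alpha^*$. Then there are a $\delta$-linearly regular cutter $C$ on $\mathbb R^2$, a closed convex cone $B\subseteq\mathbb R^2$ and a point $x^0$ with the following properties. The pair $\{A,B\}$ is $1$-linearly regular and $F=\{0\}$, but method (1.1) with $D=P_B$ and $\alpha_k=\alpha$ satisfies $\|x^k\|\ge1$ for all $k$. The cutter $C$ can be chosen Lipschitz continuous. If $\mu\le2$, it can instead be chosen to be a subgradient projection.*

**Proof.** (i) Let $\sup_k\alpha_k<\alpha<\alpha^*$. By continuity, we may decrease $\delta$ slightly so that $\delta<1$ and still $\alpha<\alpha^*$. Now apply Lemma 3.1, and then Lemma 2.2 with $M=A$ and $\gamma=L$.

(ii) If $\alpha\mu\ge2$, take $C=I$ and $B=\{0\}$. If $\alpha\lambda\ge2$, take $C=0$ and $B=\mathbb R^2$. The iterates are then $(1-\alpha\mu)^kx^0$ and $(1-\alpha\lambda)^kx^0$, respectively. Both choices of $C$ are subgradient projections.

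In the remaining case, we have $m<1$ and $\alpha<1$, and $g(\alpha)\ge1$ by Lemma 2.3. We construct operators that satisfy the assumptions of Lemma 3.2.

*The cone.* Let $B$ be the convex cone generated by $b$ and $\bar b$. The equality $\xi(1-\tau\omega)=N\bar\xi$ can be rewritten as

$$(\alpha-m)\,y=(1-m)N\bar\xi-(1-\alpha)\xi.$$

Taking imaginary parts, and then applying the triangle inequality to the same equality, we get

$$|\alpha-m|\,|\operatorname{Im}y|=\big((1-m)N+1-\alpha\big)|\operatorname{Im}\xi|\ge|\alpha-m|\,L\,|\operatorname{Im}\xi|.$$

Hence $|\operatorname{Im}y|\ge|\operatorname{Im}v|$. This also holds when $\alpha=m$, because then $\tau=0$ and $v$ is real. By (3.4),

$$\langle y-b,\bar b\rangle=-\tfrac12\big((\operatorname{Im}y)^2-(\operatorname{Im}v)^2\big)\le0.$$

Together with $\langle y-b,b\rangle=0$, this shows that $P_B(ty)=tb$. By symmetry, $P_B(t\bar y)=t\bar b$.

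*A Lipschitz cutter.* Put $\phi:=\arccos\delta$, so that $\omega=e^{i\phi}\cos\phi$. Choose a smooth function $\varphi$ from the unit circle to $[-\phi,\phi]$ with $\varphi(\xi)=\phi$, and with $\varphi(\bar\xi)=-\phi$ if $\bar\xi\ne\xi$. Define $C(0):=0$ and

$$C(x):=(1-e^{i\varphi}\cos\varphi)\,x,\qquad\text{where }\varphi=\varphi(x/|x|).$$

This operator is Lipschitz continuous and has the required values on the two rays. It satisfies $\langle x-C(x),C(x)\rangle=0$ and $|x-C(x)|\ge\delta|x|$. Thus it is a $\delta$-linearly regular cutter with $A=\{0\}$.

*A subgradient projection.* Let $\mu\le2$. Then $\tau\ge0$, so both $\xi$ and the unit vector $n:=\xi\omega/\delta$ lie in the closed upper half-plane. Define

$$f(x):=\max\{\langle x,n\rangle,\ \langle x,\bar n\rangle,\ \delta|x|\}.$$

By (3.4), $\langle\xi,\bar n\rangle\le\langle\xi,n\rangle=\delta$. Hence $f(t\xi)=t\delta$ and $n\in\partial f(t\xi)$.

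Let $C$ be a subgradient projection for $f$ that selects $n$ on the ray through $\xi$, and selects $\bar n$ on the ray through $\bar\xi$ if that ray is different. Then $C(t\xi)=t\xi-t\delta n=t\xi(1-\omega)$, and similarly on the conjugate ray. Since $f$ is $1$-Lipschitz and $f\ge\delta|\cdot|$, this cutter is $\delta$-linearly regular with $A=\{0\}$.

With either cutter, $A=\{0\}\subseteq B$, so the pair $\{A,B\}$ is $1$-linearly regular. Lemma 3.2 completes the proof. ∎

**Remark 3.4 (Comparison with [7]).** We have

$$E=\frac{4-\lambda\mu}2+\frac{\mu(\lambda-2)(L-1)}{2(1+L)},\qquad \nu-\mu=\frac{\lambda(2-\mu)^2}{4-\lambda\mu}\quad(\lambda\mu<4).$$

Three consequences follow.

(a) If $\lambda\mu<4$ and $\max\{\lambda,\mu\}>2$, then $\alpha^*>2/\nu$ for every $\delta>0$. Linear regularity therefore always permits longer steps than (1.2).

(b) If $\lambda\mu=4$ and $\mu\ne2$, then $\alpha^*>0$ for every $\delta>0$, although (1.2) excludes these parameters.

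(c) As $\delta\downarrow0$, the bound $\alpha^*$ tends to $2/\nu$ if $\lambda\mu<4$, and to $0$ otherwise. So (1.2) is optimal when no modulus is prescribed, even for linearly regular operators.

In the enlarged range we prove $R$-linear convergence, whereas [7] proves $Q$-linear convergence under (1.2).

**Remark 3.5 (Regularity over a Ball).** Lemma 3.1 uses the regularity of $C$ only at the point $x$. By (2.3) and induction, for $\delta<1$ it suffices to assume $\delta$-linear regularity over the closed ball with center $z\in F$ and radius $\max\{L,1/L\}^{1/2}\|x^0-z\|$.

**Remark 3.6 (Adaptive Steps).** If (1.3) fails, then no rule for choosing positive steps can guarantee convergence. On $\mathbb C$, take $C(x):=(1-\omega)x$ and $D(x):=\frac12(1+e^{i\chi})x$, where $e^{i\chi}(1-\lambda\omega)=L$. Both operators are linear and firmly nonexpansive, $C$ is $\delta$-linearly regular, and $F=\{0\}$. The operator $UT-I$ is multiplication by a number with real part $-\lambda\delta^2E/2\ge0$. Hence $|x^{k+1}|\ge|x^k|$ for every starting point and all $\alpha_k>0$.

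**Corollary 3.7 (Order of the Factors).** *Let $4<\lambda\mu<\lambda+\mu$.*

*(i) If $C$ is a metric projection, then $2/\max\{\lambda,\mu\}$ is admissible for every cutter $D$ with $F\neq\emptyset$.*

*(ii) For every $\alpha>0$, there are a linearly regular cutter $C$ and a metric projection $D$ on $\mathbb R^2$ for which (1.1) with $\alpha_k=\alpha$ does not converge to a point of $F$. If $\mu<2$, then $C$ can be a subgradient projection.*

**Proof.** Let $\delta=1$. If $\lambda\ge1$, then $E=2s/\lambda$. If $\lambda<1$, then $E=2$ and $s<\mu$. In both cases $\alpha^*=2/\max\{\lambda,\mu\}$, which gives (i). For small $\delta$, condition (1.3) fails, which gives (ii). ∎

Part (i) is the counterpart for cutters of [9, Theorem 3.3]. Part (ii) shows that the theorem of [11] for the opposite order has no such counterpart.

**Example 3.8.** For $\mu=1$ and $\lambda\ge2$, condition (1.3) reads $\lambda(1-\delta^2)<4$, and then $\alpha^*=(3+L-\lambda)/(1+L)$. For $\lambda=3$, as in the numerical example of [7], the bound grows from $1/2$ to $2/3$ as $\delta$ goes from $0$ to $1$. For $\lambda=6$ and $\delta^2=5/8$, we have $\lambda\mu>4$ and $\alpha^*=1/5$.

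## 4 Relaxations Below Two

In this section $\lambda,\mu\in(0,2)$, so that $s>0$ and $2/\nu>1$. Inequality (3.3) is no longer available, and the regularity of the first factor alone gives no improvement.

**Proposition 4.1.** *Let $\alpha>2/\nu$. Then there are a closed convex cone $A\subseteq\mathbb R^2$, a linearly regular cutter $D$ and a point $x^0$ with the following properties. The pair $\{A,B\}$ is $1$-linearly regular and $F=\{0\}$, but method (1.1) with $C=P_A$ and $\alpha_k=\alpha$ satisfies $\|x^k\|\ge1$ for all $k$.*

**Proof.** If $\alpha\mu\ge2$, take $A=\mathbb R^2$ and $D=0$. Otherwise $m<1$, and we use (3.5) with $\delta\in(0,1)$ as a free parameter.

Since $E/s\to2/\nu$ as $\delta\downarrow0$, Lemma 2.3 gives $g(\alpha)\ge1$ for all small $\delta$. As $L<1$, this forces $N>1$. Since $\tau>0$, we get $\tau>2$ and $N\le\tau-1$. Also, $\xi$ is not real.

From $\xi(1-\tau\omega)=N\bar\xi$, we obtain

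$$\operatorname{Im}(\xi\omega)=\sigma\operatorname{Im}\xi,\qquad\text{where }\sigma:=\frac{1+N}\tau\in(0,1].$$

Put $a:=\xi(1-\omega)$. Then $\langle\xi-a,a\rangle=0$, and (3.4) gives

$$\langle\xi-a,\bar a\rangle=-2\sigma(1-\sigma)(\operatorname{Im}\xi)^2\le0.$$

If $A$ is the convex cone generated by $a$ and $\bar a$, it follows that $P_A(t\xi)=ta$ and $P_A(t\bar\xi)=t\bar a$.

Next, $\operatorname{Im}y=(1-\lambda\sigma)\operatorname{Im}\xi$, and $\sigma$ is strictly increasing in $\delta$. We may therefore choose $\delta$ so that $y$ is not real. We also have $y\ne v$. Otherwise $(1-\lambda\omega)/(1-\tau\omega)$ would be real, which would force $\lambda=\tau$.

Define $D(ty):=tb$ and $D(t\bar y):=t\bar b$ for $t>0$, and put $D:=0$ elsewhere. Since $\langle y-b,b\rangle=0$ and $y\ne b$, this is a linearly regular cutter with $B=\{0\}$. Lemma 3.2 now applies. ∎

We turn to the case where the second factor is a relaxed metric projection. The steps $\alpha\le1$ are covered by (1.2), and the steps $\alpha\ge2/\lambda$ fail for $C=0$, $D=I$. So let $1<\alpha<2/\lambda$, and put

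$$\beta:=\alpha-1,\qquad K:=\alpha\Big(\frac2\lambda-\alpha\Big),\qquad\gamma:=\min\Big\{\frac1{|1-\mu|},\ 1+\frac K{\beta^2}\Big\}>1,$$

with $1/0:=\infty$. Define

$$G(t):=2ts(2-\alpha\mu)-\lambda\big(1+(1-\mu)t\big)^2.$$

**Theorem 4.2 (Projection as the Second Factor).** *Let $\lambda,\mu\in(0,2)$ and $1<\alpha<2/\lambda$.*

*(i) If $G(\gamma)>0$, then $\alpha$ is admissible whenever $C$ is a cutter, $D=P_B$ and $F\ne\emptyset$.*

*(ii) If $G(\gamma)<0$, then there are a linearly regular cutter $C$ on $\ell^2$, a closed convex cone $B$ and a point $x^0$ with the following properties. The pair $\{A,B\}$ is $1$-linearly regular and $F=\{0\}$, but method (1.1) with $D=P_B$ and $\alpha_k=\alpha$ does not converge weakly to $0$.*

**Proof.** We begin with some algebra. Put $\ell:=\alpha\mu$ and

$$\begin{aligned}Q_t(a,e):={}&K\|a\|^2-2\beta\ell\langle a,e\rangle+\ell(2-\ell)\|e\|^2\\&+(t-1)\big(\|a+e\|^2-\|(1-\ell)e-\beta a\|^2\big).\end{aligned}$$

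Whenever $x=b+e+a$ and $x^+=x-\alpha(a+\mu e)$, expanding the square gives

$$\|x-z\|^2-\|x^+-z\|^2=Q_1(a,e)+2\alpha\Big(\langle a,x-z\rangle-\frac{\|a\|^2}\lambda\Big)+2\ell\langle e,b-z\rangle. \tag{4.1}$$

The matrix of the form $Q_t$ has diagonal entries $K+(t-1)(1-\beta^2)$ and $t\ell(2-\ell)$. Its off-diagonal entry is $\alpha\big((1-\beta\mu)t-1\big)$, and its determinant is $\alpha^2G(t)/\lambda$.

Let $J$ be the first diagonal entry for $t=\gamma$. By the choice of $\gamma$, we have $J\ge\gamma-1>0$. Completing the square yields

$$Q_\gamma(a,e)=J\|a+e-\sigma e\|^2+\frac{\alpha^2G(\gamma)}{\lambda J}\|e\|^2,\qquad\sigma:=\frac{K+\alpha\beta\big(1-(1-\mu)\gamma\big)}J>0. \tag{4.2}$$

(i) Put $a:=x-T(x)$, $b:=P_B(T(x))$ and $e:=T(x)-b$. For $z\in F$, the last two terms of (4.1) are nonnegative.

Since $x^+-b=(1-\ell)e-\beta a$, we have $d(x^+,B)\le\|(1-\ell)e-\beta a\|$. Since $\langle e,P_B(x)-b\rangle\le0$, we also have

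$$d^2(x,B)\ge2\sigma\langle e,x-P_B(x)\rangle-\sigma^2\|e\|^2\ge\|a+e\|^2-\|a+e-\sigma e\|^2.$$

Therefore $V_z:=\|\cdot-z\|^2+(\gamma-1)d^2(\cdot,B)$ satisfies

$$V_z(x)-V_z(x^+)\ge Q_\gamma(a,e)-(\gamma-1)\|a+e-\sigma e\|^2\ge\frac{\alpha^2G(\gamma)}{\lambda J}\|e\|^2.$$

As $UT(x)-T(x)=-\mu e$, Lemma 2.2 applies.

(ii) If $\alpha\mu\ge2$, take $C=I$ and $B=\{0\}$. If $\alpha s\ge2$, take $C=0$ and $B=\{0\}$. From now on, assume that $\alpha\mu<2$ and $\alpha s<2$.

*Step 1: the parameters.* If $\mu\ne1$, put $t_0:=1/|1-\mu|$. Then $G(t_0)$ equals $2t_0s(2-\alpha\mu)$ for $\mu>1$ and $2t_0\mu(2-\alpha s)$ for $\mu<1$, so it is positive. If $\mu=1$, take any $t_0>\gamma$ with $G(t_0)>0$.

In all cases $Q_{t_0}$ is positive definite. Since $G(\gamma)<0$, we must have $\gamma=1+K/\beta^2<t_0$.

Define $r$ by $r\sigma=\alpha(1-\mu)-\beta\sigma$. At the pair of scalars $(\sigma-1,1)$, formula (4.2) gives $Q_\gamma<0<Q_{t_0}$. The difference of these two values is $(t_0-\gamma)\sigma^2(1-r^2)$. Hence $|r|<1$.

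*Step 2: an orbit of the shift.* Let $\{\epsilon_j\}$ be the standard basis of $\ell^2(\mathbb Z)$, and let $S\epsilon_j:=\epsilon_{j+1}$. For $\rho\in(0,1)$, put

$$w:=\sum_{j\ge1}r^{j-1}\epsilon_{-j},\qquad h:=\epsilon_0+\frac{1-r\rho}{1-r}\sum_{j\ge1}\rho^{j-1}\epsilon_{-j},\qquad h':=S^{-1}h+\epsilon_0,$$

and

$$e:=\frac\beta\sigma w,\qquad b:=\frac{h+\beta h'}\alpha,\qquad x:=S^{-1}h+\beta w,\qquad a:=x-b-e.$$

Since $Sw=\epsilon_0+rw$, we get $Sx+\beta x=\alpha\big(b+(1-\mu)e\big)$. Equivalently,

$$Sx=x-\alpha(a+\mu e). \tag{4.3}$$

Summing geometric series, with $0^0=1$, we find

$$(1-r)\langle w,S^jh\rangle=\begin{cases}\rho^j,&j\ge0,\\ r^{-j-1},&j<0,\end{cases}\qquad(1-r)\langle w,S^jh'\rangle=\begin{cases}\rho^{j-1},&j>0,\\1,&j=0,\\ r^{-j-1},&j<0.\end{cases}$$

Both sequences attain their maximum $1$ at $j=0$. Hence

$$\langle e,b\rangle>0\qquad\text{and}\qquad\langle e,S^jb\rangle\le\langle e,b\rangle\quad\text{for all }j\in\mathbb Z. \tag{4.4}$$

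As $\rho\uparrow1$, we have $h-S^{-1}h\to\epsilon_0$ in norm. Consequently,

$$a=(\sigma-1)e-\frac{h-S^{-1}h+\beta\epsilon_0}\alpha\ \longrightarrow\ (\sigma-1)e-\epsilon_0.$$

The vector $e$ does not depend on $\rho$ and is orthogonal to $\epsilon_0$. Moreover, $K=(\gamma-1)\beta^2=(\gamma-1)\sigma^2(1-r^2)\|e\|^2$. It follows that

$$Q_1(a,e)\ \longrightarrow\ Q_1(\sigma-1,1)\|e\|^2+K=Q_\gamma(\sigma-1,1)\|e\|^2<0.$$

Fix $\rho$ so that $Q_1(a,e)<0$.

*Step 3: the operators.* In $\ell^2(\mathbb Z)\oplus\mathbb R$, put $\tilde S:=S\oplus I$. For $\eta>0$, put

$$\tilde a:=(a,\mu\eta),\qquad\tilde e:=(e,-\eta),\qquad\tilde b:=\big(b,\langle e,b\rangle/\eta\big),\qquad\tilde x:=\tilde b+\tilde e+\tilde a.$$

Choose $\eta$ so small that $Q_1(\tilde a,\tilde e)<0$ and the last coordinate of $\tilde x$ is positive. By (4.3) and (4.4),

$$\tilde S\tilde x=\tilde x-\alpha(\tilde a+\mu\tilde e),\qquad\langle\tilde e,\tilde b\rangle=0,\qquad\langle\tilde e,\tilde S^j\tilde b\rangle\le0\quad(j\in\mathbb Z).$$

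Let $B$ be the closed convex cone generated by the vectors $\tilde S^j\tilde b$, $j\in\mathbb Z$. Then $P_B(\tilde S^k(\tilde b+\tilde e))=\tilde S^k\tilde b$ for all $k$.

Apply (4.1) with $z=0$. Since $\|\tilde S\tilde x\|=\|\tilde x\|$ and $Q_1(\tilde a,\tilde e)<0$, it gives $\langle\tilde a,\tilde x\rangle>\|\tilde a\|^2/\lambda$. The points $\tilde S^k\tilde x$ are distinct, because $x\ne0$. We may therefore define

$$C(\tilde S^k\tilde x):=\tilde S^k(\tilde x-\tilde a/\lambda)\quad(k\ge0),\qquad C:=0\ \text{ elsewhere}.$$

This is a linearly regular cutter with $A=\{0\}\subseteq B$. Starting from $\tilde x$, method (1.1) produces $x^k=\tilde S^k\tilde x$. The last coordinate of these iterates is a positive constant, so they do not converge weakly to $0$. ∎

**Corollary 4.3 (A Cutter and a Projection).** *Let $\lambda=\mu=1$. The largest number admissible for all products $P_BC$ on all real Hilbert spaces is $\sqrt3$. The largest number admissible for all products $DP_A$ is $3/2$. Here $C$ and $D$ range over cutters with $F\neq\emptyset$.*

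**Proof.** For $1<\alpha<2$, we have $\gamma=(\alpha-1)^{-2}$ and $G(\gamma)=(3-\alpha^2)/(\alpha-1)^2$. Theorem 4.2 gives the first statement. Since $2/\nu=3/2$, the second follows from (1.2) and Proposition 4.1. ∎

**Remark 4.4.** In particular, for any two intersecting closed convex sets, the iteration $x^{k+1}=x^k+\alpha_k(P_BP_A(x^k)-x^k)$ converges weakly to a point of $A\cap B$ whenever $0<\inf_k\alpha_k\le\sup_k\alpha_k<\sqrt3$. Averagedness of $P_BP_A$ gives only $3/2$, while constant steps below $2$ are allowed for subspaces [2]. We do not claim that $\sqrt3$ is optimal for two metric projections, or in a fixed finite dimension.
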